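# Mistake Bounds without Coding

Claude

*Autonomous unpublished manuscript*

**Abstract**

An iterative learner forms each hypothesis from its previous hypothesis and one new example. Jain, Moelius & Zilles asked how far such a learner depends on *coding tricks*, that is, on storing data in the syntax of its hypotheses. They showed that identification from text sometimes does depend on them. We show that mistake-bounded learning never does.

Every class of languages of finite Littlestone dimension $d$ can be learned, with a number of mistakes depending only on $d$, by a deterministic learner whose entire memory is the *set* that it currently conjectures. Over a finite domain $U$, $O(d^{18}\log^5|U|)$ mistakes suffice. Both learners may be started from any hypothesis.

Two stricter ways of forbidding coding behave differently. Requiring a 1-1 hypothesis space for exactly the target class can cost exponentially many mistakes, and so can requiring an enumeration operator. We also answer both parts of the open problem of Jain, Moelius & Zilles on class injective superclasses in the negative.

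## 1. Introduction

An *iterative* learner [Wie76] keeps nothing from one example to the next except its hypothesis. This restricts its memory less than it appears to, since a language may have many names, and the choice of a name can carry information. Jain, Moelius & Zilles [JMZ13] call this a *coding trick*. They study three main ways of forbidding it.

- In *injective* learning (**InjIt**), each language has at most one name.
- In *class injective* learning (**ClassInjIt**), the named languages are, in addition, exactly those of the target class.
- In learning *by enumeration operator* (**EOIt**), the update acts monotonically on the conjectured language itself.

For identification in the limit from text, each restriction loses some iteratively learnable classes.

We ask their question in the *mistake-bound* model [Lit88], equivalently, for equivalence queries [Ang88]. An adversary presents points labelled according to an unknown member of a class $\mathcal L$. The learner is charged whenever its hypothesis misclassifies the point presented. The least achievable number of mistakes is the *Littlestone dimension* of $\mathcal L$. Littlestone's optimal algorithm, like the halving algorithm before it [BF72], remembers its counterexamples. To make it iterative, one writes them into the name of the hypothesis. Can this coding trick be avoided?

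It is tempting to move the record into the conjectured set, by misclassifying a few points on purpose. But the adversary can present those points. Indeed, by answering according to any $L\in\mathcal L$, it can force a mistake-bounded learner to conjecture exactly $L$, while many other targets may remain possible. An injective learner then has no record of how it arrived there. Without such records, the only general bounds we know of are $|U|$, by correcting one point of the domain $U$ at a time, and $|\mathcal L|-1$, by enumeration.

Our main result is that coding is nevertheless unnecessary. **A class has a mistake-bounded injective learner iff its Littlestone dimension is finite** (Theorem 4 and Corollary 5). The bound is independent of the domain, which may be infinite, though it grows very fast with the dimension. A second construction gives a bound polynomial in the dimension and $\log|U|$ (Theorem 11). Thus, over $\{0,1\}^n$, polynomial mistake bounds are achievable for the same classes with or without coding. Like Littlestone's theorem, these results place no restriction on computation.

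Both proofs combine three ideas.

- The learner writes its records only on points where a mistake would yield progress.
- When too few such points remain, it gives up its records and corrects its errors one at a time, steering around the sets that serve as records.
- A potential, defined from the hypothesis alone by subsampling the domain, shows that progress survives each loss of memory.

Nothing similar holds for the two stricter models (Theorem 13). Finally, we return to identification from text. We exhibit a class that is iteratively identifiable in a Friedberg numbering, but has no class injectively identifiable superclass (Theorem 14). This solves [JMZ13, Problem 13].

| Model | Mistakes for a class of dimension $d$ over $U$ |
|---|---|
| **It** | exactly $d$ [Lit88] |
| **InjIt** | bounded by a function of $d$, and by $O(d^{18}\log^5\lvert U\rvert)$; sometimes more than $d$ |
| **ClassInjIt** | sometimes at least $\lvert U\rvert^{1/4}$, with $d\le2$ |
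| **EOIt** | sometimes at least $\lvert U\rvert^{1/2}$, with $d=O(\log\lvert U\rvert)$ |

*Figure 1: The cost of forbidding coding.*

Floyd [Flo89] studied space-bounded learners whose hypothesis is represented by a few stored examples. Such a representation can carry information beyond the set represented. Kleinberg, et al. [KMSV26] study learners from positive data that have neither extra states nor synonymous indices. They prove that exact identification can fail for three languages, while approximate identification is possible for every finite class. Alvarez [Alv26] shows that the current predictor does not suffice to reproduce certain regression updates exactly.

Several ingredients below have ancestors elsewhere. Our covers by canonical hypotheses resemble the use of irreducible classes in private learning [GGKM21]. The splitting argument of Lemma 8 comes from stable regularity [MS14]. Writing on cells whose positions the reader does not know goes back to [KT74].

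Section 2 gives definitions. Section 3 treats arbitrary domains, and Section 4 treats finite ones. Section 5 concerns the two stricter models.

## 2. Preliminaries

The *domain* $U$ is a subset of $\mathbb N$. Languages and hypotheses are subsets of $U$, and $\mathcal L$ is a non-empty class of languages. The *distance* between $g$ and $h$ is the size of their symmetric difference $g\triangle h$.

An *example* is a pair $(x,\ell)\in U\times\{0,1\}$. A set $g$ *agrees* with it iff $[x\in g\Leftrightarrow\ell=1]$. A *sample* $S$ is a finite set of examples, and $\mathcal L_S$ is the class of members of $\mathcal L$ that agree with $S$.

### 2.1. Littlestone Dimension

Consider a complete binary tree whose internal nodes are labelled by points. Each branch determines a sample, with left and right turns as labels. The tree is *shattered* by $\mathcal L$ iff $\mathcal L_S\ne\emptyset$ for each such sample $S$. The *dimension* $\dim\mathcal L$ is the supremum of the depths of shattered trees, and $\dim\emptyset=-1$.

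Suppose that $0\le\dim\mathcal L_S<\infty$. At each point, at least one of the two labels lowers the dimension. So we may fix a set $h_S$ such that, for each $x$,

$$\dim\{K\in\mathcal L_S\mid x\in K\triangle h_S\}<\dim\mathcal L_S.\tag{1}$$

This is the hypothesis of Littlestone's algorithm. It agrees with $S$.

Let $\mathcal L^\triangle=\{K\triangle K'\mid K,K'\in\mathcal L\}$. The *dual* of $\mathcal L$ has domain $\mathcal L$, and consists of the sets $\{K\in\mathcal L\mid x\in K\}$ for $x\in U$.

### 2.2. Learning Models

The following adapts the models of [JMZ13] to labelled examples.

**Definition 1.**

(a) An **It**-*learner* consists of a set of names $J$, a set $X_j\subseteq U$ for each $j\in J$, an initial name, and an update map $M:J\times U\times\{0,1\}\to J$. It makes a *mistake* when its current set $X_j$ disagrees with the example presented.

(b) An **InjIt**-*learner* is an **It**-learner for which $j\mapsto X_j$ is 1-1. We then identify $j$ with $X_j$.

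(c) A **ClassInjIt**-*learner* for $\mathcal L$ is an **InjIt**-learner with $\{X_j\mid j\in J\}=\mathcal L$.

(d) For finite $U$, an **EOIt**-*learner* is an **InjIt**-learner, defined on all subsets of $U$, such that $g\subseteq h$ implies $M(g,x,\ell)\subseteq M(h,x,\ell)$.

**Definition 2.** For each model **I**, $\mathrm{mb}_{\mathbf I}(\mathcal L)$ is the least $m\le\infty$ such that some **I**-learner makes at most $m$ mistakes on every sequence of examples agreeing with a member of $\mathcal L$.

A *rule* is a map $M:\mathcal P(U)\times U\times\{0,1\}\to\mathcal P(U)$. It *learns $\mathcal L$ from anywhere with $m$ mistakes* iff it makes at most $m$ mistakes on every such sequence, whatever its initial hypothesis.

Besides the Chernoff–Hoeffding bounds, we use the following known results.

**Theorem 3.** Suppose that $\dim\mathcal L=d<\infty$.

(a) **([Lit88])** $\mathrm{mb}_{\mathbf{It}}(\mathcal L)=d$. A class of infinite dimension has no finite mistake bound.

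(b) **([Lit88, Sau72])** On any $d+1$ points, some labelling is realized by no member of $\mathcal L$. On any $m$ points, at most $(m+1)^d$ labellings are realized.

(c) **([ABMS20, Bha21])** The dimensions of $\mathcal L^\triangle$ and of the dual of $\mathcal L$ are bounded by functions of $d$.

(d) **([HW87, BEHW89])** For a family of events of VC dimension at most $k$ in a countable probability space, and for $\tau>0$, some set of size bounded by a function of $k$ and $\tau$ meets each event in the family of probability greater than $\tau$.

(e) **([Hal48])** A family of finite sets has distinct representatives if, for each finite $k$, any $k$ of the sets have at least $k$ elements in their union.

## 3. Classes of Finite Littlestone Dimension

In this section, we prove that bounded mistakes never require coding. We also show that the exact optimum can require it (Proposition 10).

**Theorem 4.** There is a function $\Gamma:\mathbb N\to\mathbb N$ such that, for each $U\subseteq\mathbb N$ and each class $\mathcal L$ over $U$ of finite dimension $d$, some rule learns $\mathcal L$ from anywhere with $\Gamma(d)$ mistakes.

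**Corollary 5 (of Theorems 3(a) and 4).** $\mathrm{mb}_{\mathbf{InjIt}}(\mathcal L)$ is finite iff $\dim\mathcal L$ is finite.

The case $d=0$ is trivial, so suppose that $1\le d<\infty$. Our rules change their hypothesis only after a mistake, so all other examples may be disregarded. The proof needs four lemmas. The first lets a learner correct its errors while avoiding a reserved family of sets.

For $b\ge1$, a family $\mathcal O$ of sets is a *$b$-sparse obstacle system* iff it is partitioned into *groups* satisfying (i) and (ii).

(i) Members of different groups are at distance at least $b+2$.

(ii) Each group has a set $Y$ of $d+1$ points that all of its members label in the same way, and no member of $\mathcal L$ labels in that way.

For $g\notin\mathcal O$ and $x\in U$, define $\mathrm{step}(g,x)$ as follows. Let $o=g\triangle\{x\}$.

- If $o\notin\mathcal O$, then $\mathrm{step}(g,x)=o$. This is a *direct step*.
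- Otherwise, let $Y$ belong to the group of $o$. Let $y$ be the cyclic successor of $x$ in $Y$ if $x\in Y$, and let $y=\min Y$ if not. Then $\mathrm{step}(g,x)=o\triangle\{y\}$. This is a *detour*, with *extra point* $y$.

By (i) and (ii), $\mathrm{step}(g,x)\notin\mathcal O$. A *walk* for $L\in\mathcal L$ is a sequence $g_0,\dots,g_N$ with $g_0\notin\mathcal O$ and $g_{i+1}=\mathrm{step}(g_i,x_i)$, where $x_i\in g_i\triangle L$.

**Lemma 6.** For such a walk, let $P=g_0\triangle g_N$. Then

$$N\le(d+2)(|P|+1)\qquad\text{and}\qquad|P\cap(g_N\triangle L)|\le1+|P|/b.$$

**Proof.** Call a maximal run of detours a *block*. Suppose that a detour ends at $o\triangle\{y\}$ and is followed by another. The second obstacle is within distance 2 of $o$, so it lies in the same group and agrees with $o$ at $y$. Hence it is $o$, and the point corrected is $y$. Thus $L$ agrees with $o$ at $y$. The extra points run cyclically through $Y$, so, by (ii), a block has at most $d+1$ steps.

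Let $a$ be the number of direct steps. Each removes one error, and no detour creates more errors than it removes. So $a\le|P|$. There are at most $a+1$ blocks, which gives the first bound.

Let $z\in P\cap(g_N\triangle L)$. The last change at $z$ was made as the extra point of a detour, and that detour ended its block. The next block, if any, cannot belong to the same group, as $z$ would then have been changed back. By (i), consecutive blocks of different groups are separated by at least $b$ direct steps. So there are at most $1+a/b$ such $z$. □ (**Lemma 6**)

Next, we define the potential. A sequence $x_1,\dots,x_m$ is a *$g$-chain* iff, for each $i$, the sample $S$ obtained by labelling $x_1,\dots,x_{i-1}$ according to $g$ satisfies $\mathcal L_S\ne\emptyset$ and $x_i\in h_S\triangle g$. By (1), chains have length at most $d+1$. Whether a sequence is a $g$-chain depends only on how $g$ labels its points.

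Fix an enumeration of all finite sequences. For $R\subseteq U$, let $\sigma(g,R)$ be the first among the longest $g$-chains inside $R$. Regarding chains also as sets, let

$$E_0(g,R)=\sigma(g,R),\qquad E_{j+1}(g,R)=\sigma(g,R)\cup\bigcup_{y\in\sigma(g,R)}E_j(g,R-\{y\}).$$

Then $\sigma(g,R)\subseteq E_j(g,R)\subseteq R$ and $|E_j(g,R)|<(d+2)^{j+1}$.

Now let $R$ contain each point independently with probability $\lambda$, a parameter to be chosen. Define

$$\Psi(g)=\mathbb E\,|\sigma(g,R)|\in[0,d+1],\qquad\rho_j(g,A)=\Pr[E_j(g,R)\cap A\ne\emptyset].$$

Given a target $L$, write $v(g)=\rho_0(g,g\triangle L)$. Randomness occurs only in these definitions; the learners are deterministic.

**Lemma 7.** Let $L\in\mathcal L$, and let $h,g,h'$ be sets with $P=g\triangle h$ finite. Let $\pi=\Pr[R\cap P\neq\emptyset]$ and $e=v(h)+\lambda|P\cap(g\triangle L)|$. Then, for each $j$, (a)-(d) hold.

(a) $\Psi(g)\ge\Psi(h)+\pi-(d+2)e$.

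(b) $\Psi(h')\ge\Psi(h)+\pi-(d+2)\big(e+\Pr[|R\cap P|>j]+\rho_j(g,h'\triangle L)\big)$.

(c) $\Psi(h')\ge\Psi(h)-(d+1)\rho_0(h,h\triangle h')$.

(d) $v(g)\le v(h)+\lambda|P|$.

Part (b) is what permits forgetting. The condition that it places on $h'$ refers to $g$, and not to the earlier hypothesis $h$.

**Proof.** Call $R$ *good* iff $\sigma=\sigma(h,R)$ avoids $h\triangle L$, and $R$ avoids $P\cap(g\triangle L)$. This has probability at least $1-e$.

Suppose that $R$ is good. Then $R\cap P\subseteq h\triangle L$. So $\sigma$ avoids $P$, and $h$, $g$ and $L$ give it the same labelling $S$. Let $x\in R\cap P$. By maximality, $\sigma\cdot x$ is not an $h$-chain. So $h_S$ agrees with $h$ at $x$, and hence differs from $L$ there. Consequently,

$$\sigma\cdot x\text{ is a chain for every set that agrees with }L\text{ on }\sigma\text{ and at }x.\tag{2}$$

The set $g$ is one such. So $|\sigma(g,R)|\ge|\sigma|+\mathbf 1[R\cap P\ne\emptyset]$ for good $R$. The right side never exceeds $d+2$, and (a) follows.

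For (b), we show by induction that, if $R$ is good and $|R\cap P|\le j$, then $E_j(g,R)$ contains $\sigma$, and meets $P$ if $R$ does. If $R\cap P=\emptyset$, then $\sigma(g,R)=\sigma$. Otherwise, $\sigma(g,R)$ is longer than $\sigma$. It is therefore not an $h$-chain, and contains some $y\in P$. The set $R-\{y\}$ is good, with the same $\sigma$, so the induction hypothesis applies to it.

If, moreover, $h'$ agrees with $L$ on $E_j(g,R)$, then (2) gives $|\sigma(h',R)|\ge|\sigma|+\mathbf 1[R\cap P\ne\emptyset]$. This proves (b).

For (c), $\sigma(h,R)$ is an $h'$-chain unless it meets $h\triangle h'$. For (d), the events defining $v(g)$ and $v(h)$ coincide unless $R$ meets $P$. □ (**Lemma 7**)

The third lemma says that small moves inside the class cannot add up to a large one.

**Lemma 8.** There is an integer $\beta\ge2$, depending only on $d$, with the following property. Let $I\subseteq U$ and $\delta\ge1$, and let $C_0,\dots,C_N$ all lie in $\mathcal L$, or all lie in $\mathcal L^\triangle$. If $|(C_i\triangle C_{i+1})\cap I|\le\delta$ for each $i$, then $|(C_0\triangle C_N)\cap I|\le\beta\delta$.

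**Proof.** Taking symmetric differences with a fixed set preserves dimension. So, by Theorem 3(c), the dual of $\{C_i\triangle C_0\mid i\le N\}$ has dimension at most some $k$ depending only on $d$. Let $\beta=3^{k+1}$.

Let $A\subseteq(C_0\triangle C_N)\cap I$ with $|A|\ge3\delta$. The number $|A\cap(C_i\triangle C_0)|$ goes from $0$ to $|A|$ in increments of at most $|A|/3$. Hence some $C_i\triangle C_0$ splits $A$ into two parts of size at least $|A|/3$. If the conclusion failed, we could split recursively to depth $k+1$ with all parts non-empty. The dual class would then shatter a tree of depth $k+1$. □ (**Lemma 8**)

The last lemma supplies the records. A *list* is a finite sequence of pairs $(h_1,t_1),(h_2,t_2),\dots$ in $\mathcal L\times\{0,\dots,d\}$. It is *$m$-wide* iff $|h_1\triangle h_i|\ge m$ for some $i$.

**Lemma 9.** For all $d,k,b\ge1$, there is an $m$ such that the following holds for each $\mathcal L$ of dimension $d$. The $m$-wide lists $\Lambda$ of length at most $k$ can be assigned distinct sets $\mathrm{code}(\Lambda)$ satisfying (i) and (ii).

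(i) At each point, $\mathrm{code}(\Lambda)$ agrees with some $h_i$ of $\Lambda$.

(ii) The codes form a $b$-sparse obstacle system.

**Proof.** Implied constants depend only on $d,k,b$, and $m$ is sufficiently large.

Each $h\in\mathcal L$ has a *canonical sequence*, obtained as follows. Start with $S=\emptyset$. While $h_S\ne h$, take $z=\min(h_S\triangle h)$ and add it to $S$, labelled by $h$. By (1), this stops after at most $d$ terms. Each label is opposite to the current $h_S$, so the terms alone determine $h$.

Given a list, call the canonical terms of $h_1$ its *anchors*. For $i>1$, each canonical term $z=\min(h_S\triangle h_i)$ of $h_i$ contributes at most one *pointer*.

- If $z\in h_1\triangle h_i$, the pointer is $z$.
- Otherwise, $z\in h_1\triangle h_S$. The pointer is the predecessor of $z$ in $h_1\triangle h_S$, if there is one. It lies in $h_1\triangle h_i$, because $h_S$ and $h_i$ agree below $z$.

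The anchors and pointers, at most $kd$ points in all, are *reserved*. A set $f$ *fits* the list iff $|f\triangle h_1|\le2m$, $f$ agrees with $h_1$ at the anchors, and $f$ differs from $h_1$ at the other reserved points.

**Claim 9.1.** There is an integer $a=O(\log m)$ such that each $f$ fits at most $2^a$ lists of length at most $k$.

*Proof of Claim.* Given the earlier anchors, the next one lies in $h_S\triangle f$, and every smaller element of that set lies in $f\triangle h_1$. So it is among the first $2m+1$ elements. This leaves $m^{O(1)}$ possibilities for $h_1$.

Given $h_1$, each pointer is an anchor or lies in $f\triangle h_1$. Given the earlier canonical terms of $h_i$, the next one is a pointer, or the successor of a pointer in $h_1\triangle h_S$, or the least element of $h_1\triangle h_S$. This leaves $m^{O(1)}$ possibilities for each $h_i$, and so for the list. □ (**Claim 9.1**)

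A *window* is the set of the $m$ least elements of a member of $\mathcal L^\triangle$ having at least $m$ elements. By Theorem 3(b), windows have at most $(m+1)^{2d+1}$ traces on any $m$ points.

Call a subset $\chi$ of a window $W$ *generic* iff

$$|B\cap(\chi\triangle K)|\ge|B|/4-\gamma\tag{3}$$

whenever $K\in\mathcal L$ and $B$ is the trace on $W$ of a Boolean combination of two windows. For uniformly random $\chi$, inequality (3) can fail only if $|B|>4\gamma$, and then fails with probability at most $e^{-|B|/8}$. There are $m^{O(1)}$ such inequalities. So we may fix an integer $\gamma=O(\log m)$ for which $\chi$ is generic with probability at least $1-1/m$. Let

$$p=kd+(d+1)+a,\qquad\delta=8(b+2+2\gamma+2p).$$

Both are $O(\log m)$. Join two windows if their distance is at most $\delta$, and call the connected components *clusters*.

**Claim 9.2.** If $W$ and $W'$ lie in one cluster, then $|W-W'|\le3\beta\delta$.

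*Proof of Claim.* Let $W=W_0,\dots,W_N=W'$ be a path, where $W_i$ comes from $C_i\in\mathcal L^\triangle$. Let $I$ be an initial segment of $U$ containing exactly $m-2\beta\delta$ points of $W$. Whenever $W_i\not\subseteq I$, we have $W_i\cap I=C_i\cap I$.

Suppose that none of $W_0,\dots,W_i$ is contained in $I$. Lemma 8 gives $|(W_i\triangle W)\cap I|\le\beta\delta$. Hence $|W_i-I|\ge\beta\delta>\delta$, and so $W_{i+1}\not\subseteq I$. By induction, $|(W'\triangle W)\cap I|\le\beta\delta$. As $|W-I|=2\beta\delta$, the claim follows. □ (**Claim 9.2**)

Let $\mu=3\beta\delta+kd+1$. For each cluster, fix the following.

- A window $W^*$ in the cluster.
- Disjoint sets $Y_1,\dots,Y_\mu\subseteq W^*$ of size $d+1$, each with a labelling that $\mathcal L$ does not realize.
- Generic sets $\chi_1,\dots,\chi_\mu\subseteq W^*$ at pairwise distance at least $m/4$. Random choices fail with probability at most $\mu/m+\mu^2e^{-m/8}<1$.

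Also fix a generic subset $\chi_W$ of each window $W$.

Given a wide list, choose a window $W$ coming from some $h_1\triangle h_i$, and take the data fixed for its cluster. By Claim 9.2, we may choose $\iota$ such that $Y_\iota\subseteq W$ and $Y_\iota$ has no reserved point. Choose $a$ further unreserved points in $W-Y_\iota$.

Start from the set that equals $h_1$ outside $W$, equals $\chi_\iota$ on $W\cap W^*$, and equals $\chi_W$ on $W-W^*$. Overwrite the reserved points as fitting requires. Overwrite $Y_\iota$ with its unrealized labelling, and the $a$ further points arbitrarily. At most $p$ points are overwritten.

This yields $2^a$ *candidates*, all of which fit the list and satisfy (i). By Claim 9.1 and Theorem 3(e), the lists have distinct candidates, which we take as their codes.

Group the codes according to their cluster and $\iota$. Each group shares an unrealized labelling of $Y_\iota$. Now suppose that codes $f$ and $f'$ are at distance less than $b+2$, and mark the data of $f'$ by primes. On $W-W'$, the code $f'$ agrees with $h_1'$ at all but $p$ points. Apply (3) to $\chi_\iota$ on $(W\cap W^*)-W'$, and to $\chi_W$ on $(W-W^*)-W'$. This gives

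$$|f\triangle f'|\ge|W-W'|/4-2\gamma-2p.$$

Thus $|W\triangle W'|=2|W-W'|\le\delta$, and the clusters coincide. If $\iota\ne\iota'$, then comparison on $W\cap W'\cap W^*$ gives $|f\triangle f'|\ge m/4-6\beta\delta-2p\ge b+2$, a contradiction. So $f$ and $f'$ lie in one group. □ (**Lemma 9**)

**Proof of Theorem 4.** Add to $\mathcal L$ every set that agrees, on each choice of at most $d+1$ points, with some member of $\mathcal L$. No tree of depth $d+1$ becomes shattered, so the dimension is unchanged. We may therefore assume the following.

$$\text{Each }h\notin\mathcal L\text{ labels some set of at most }d+1\text{ points as no member of }\mathcal L\text{ does.}\tag{4}$$

Let

$$\tau=\frac1{30(d+2)^2},\qquad j=7\beta/\tau,\qquad b=6\beta/\tau.$$

**Claim 4.1.** There is a $q$ depending only on $d$ such that, for each $\lambda$ and $g$, some set $Q(g)$ of at most $q$ points has the following property. If $K,K'\in\mathcal L$ agree on $Q(g)$, then $\rho_j(g,K\triangle K')\le\tau$.

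*Proof of Claim.* The random set $E_j(g,R)$ has countably many values, each of size less than $(d+2)^{j+1}$. Consider the events that it meets $K\triangle K'$. On any $\nu$ values, these have at most $(\nu(d+2)^{j+1}+1)^{2d}$ traces. So their VC dimension is bounded in terms of $d$. Let $Q(g)$ be the union of the values supplied by Theorem 3(d). □ (**Claim 4.1**)

Let

$$s_t=q+(d-t)(q+1),\qquad s=s_0+q+d+1,\qquad k=2^{q+1}(2s+1)^d.$$

Obtain $m$ from Lemma 9 for $d,k,b$, and let $r=(m+1)/\tau$ and $\lambda=1/r$. All of these numbers depend only on $d$. Fix the sets $Q(g)$ for this $\lambda$.

For $0\le t\le d$, call $(h,t)$ an *item* iff $h\in\mathcal L$ and $h=h_S$ for some $S$ with $|S|\le s_t$ and $0\le\dim\mathcal L_S\le t$. Fix one such $S$, add $Q(h)$ labelled by $h$, and call the result $S(h,t)$. This sample depends on the item alone, and so need not be remembered. The item *covers* $L$ iff $L$ agrees with $S(h,t)$. Its *weight* is $(2s+1)^t$.

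For $|S|\le s_t$ and $\dim\mathcal L_S\le t$, define a list $\mathrm{Cover}(S,t)$. It is empty if $\mathcal L_S=\emptyset$. Otherwise, let $h=h_S$ and proceed as follows.

- If $h\in\mathcal L$, begin with the item $(h,t)$, and let $Y$ be the set of points of $S(h,t)$.
- If $h\notin\mathcal L$, begin with no item, and take $Y$ from (4).
- For each $y\in Y$, append $\mathrm{Cover}(S',t-1)$, where $S'$ is $S$ together with the example at $y$ that contradicts $h$.

The recursion is legitimate by (1), and $|Y|\le s$. By induction, $\mathrm{Cover}(S,t)$ has three properties. Each member of $\mathcal L_S$ is covered by one of its items. All of its hypotheses agree with $S$. Its total weight is at most $2(2s+1)^t$.

Let $\Lambda_g$ be the concatenation of $\mathrm{Cover}(S,d)$ over all labellings $S$ of $Q(g)$. Its weight is at most $k$.

Let $\mathcal O$ consist of the codes of the $m$-wide lists of items of total weight at most $k$. Call a set *plain* iff it lies outside $\mathcal O$ and within distance $r$ of a member of $\mathcal L$. Members of $\mathcal L$ are plain. The rule is given in Figure 2.

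---

To *output a list* $\Lambda$, output $\mathrm{code}(\Lambda)$ if $\Lambda$ is $m$-wide. Otherwise, output its first hypothesis, or a fixed member of $\mathcal L$ if it is empty.

When the hypothesis $f$ makes a mistake on $(x,\ell)$, act as follows.

- COND. (a) [$f=\mathrm{code}(\Lambda)\in\mathcal O$]. Replace each item $(h,t)$ of $\Lambda$ for which $h$ disagrees with $(x,\ell)$ by $\mathrm{Cover}(S(h,t)\cup\{(x,\ell)\},t-1)$. Output the resulting list.
- COND. (b) [$f$ is plain]. Let $g=\mathrm{step}(f,x)$. Output $g$ if it is plain, and the list $\Lambda_g$ if not.
- COND. (c) [otherwise]. Output a fixed member of $\mathcal L$.

*Figure 2: The rule in the proof of Theorem 4.*

---

The replacement in cond. (a) is defined, by (1) and because $s_t+q+1=s_{t-1}$.

Fix a target $L$ and any initial hypothesis. After at most one mistake, the run alternates between *list phases*, governed by cond. (a), and walks, governed by cond. (b). A list phase ends, possibly at once, when its list is not wide.

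By Lemma 9(i), each mistake in a list phase replaces some item, and so lowers the total weight. A list phase therefore has at most $k$ mistakes.

In a walk $g_0,\dots,g_N$, choose a member of $\mathcal L$ within distance $r$ of each $g_i$ with $i<N$. Consecutive choices are within distance $2r+2$. By Lemma 8,

$$|g_0\triangle g_N|\le(\beta+1)(2r+2)\le6\beta r.\tag{5}$$

By Lemma 6, a walk has at most $(d+2)(6\beta r+1)$ mistakes. It remains to bound the number of phases.

Consider a list phase that begins with $\Lambda_g$. Some initial item covers $L$ and agrees with $L$ on $Q(g)$. Call it the *true item*. When the true item is replaced, one of its replacements covers $L$, and becomes the true item. This happens at most $d$ times. Each time, the new hypothesis agrees with the old one, say $h$, on $Q(h)$. By Claim 4.1 and Lemma 7(c), $\Psi$ of the true item falls by at most $d(d+1)\tau$ during the phase.

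Let $h$ be the true hypothesis at the end of such a phase. Then $v(h)\le\tau$, as $L$ agrees with $h$ on $Q(h)$. The next walk starts within distance $m$ of $h$. Suppose that it ends at a non-plain set $g$, and let $h'$ be the first true hypothesis of $\Lambda_g$.

Let $P=g\triangle h$. Since $g\notin\mathcal O$ and $h\in\mathcal L$, we have $|P|>r$. By (5), $|P|\le7\beta r$. By Lemma 6,

$$\lambda|P\cap(g\triangle L)|\le\lambda(m+1+6\beta r/b)\le2\tau.$$

Also $\Pr[R\cap P\ne\emptyset]\ge1-1/e>0.6$, and $\Pr[|R\cap P|>j]\le\tau$ by Markov's inequality. Finally, $\rho_j(g,h'\triangle L)\le\tau$ by Claim 4.1. So Lemma 7(b) gives

$$\Psi(h')\ge\Psi(h)+0.6-5(d+2)\tau.$$

As $(5(d+2)+d(d+1))\tau\le0.1$, the potential of the true item rises by at least $1/2$ from the end of one such phase to the end of the next. It lies in $[0,d+1]$. Allowing for an initial phase and an unfinished one, the number of mistakes is at most

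$$\Gamma(d)=1+(2d+5)\big(k+(d+2)(6\beta r+1)\big).$$

□ (**Theorem 4**)

One cannot take $\Gamma(d)=d$, even when the initial hypothesis may be chosen.

**Proposition 10.** Some class satisfies $\mathrm{mb}_{\mathbf{It}}(\mathcal L)=2<\mathrm{mb}_{\mathbf{InjIt}}(\mathcal L)$.

**Proof.** Let $\mathcal L$ consist of two copies, on disjoint domains, of

$$\big\{\{x,y\},\ \{x,y,w\},\ \{x,z\},\ \{y,z\}\big\}.$$

Each copy has dimension 2. Any positive example leaves at most three candidates, so starting from $\emptyset$ achieves two mistakes.

Suppose that an injective learner $M$ also achieves two. It must start from $\emptyset$, since a mistake on a negative example leaves a whole copy. After $(x,1)$, it must conjecture $\{x,y\}$. Any other set disagrees at some point with two of the three candidates, which allows two more mistakes. The same holds after $(y,1)$. In both cases, $(z,1)$ is then a second mistake. So $M(\{x,y\},z,1)$ must equal both $\{x,z\}$ and $\{y,z\}$. □ (**Proposition 10**)

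## 4. Polynomial Bounds over Finite Domains

The bound $\Gamma(d)$ is large because both the lists and the walks can be long. Over a finite domain, we can record samples in place of lists, and test the hypothesis during a walk.

**Theorem 11.** For each class $\mathcal L$ of dimension $d\ge1$ over a finite domain $U$ with $|U|\ge2$, some rule learns $\mathcal L$ from anywhere with $O(d^{18}\log^5|U|)$ mistakes.

**Proof.** Let $D=d+2$ and $n=\lceil\log_2(2|U|+1)\rceil$. There are at most $2^{np}$ samples, and at most $2^{np}$ subsets of $U$, of size at most $p$. Let $\mathcal G=\{h_S\mid|S|\le d,\ \mathcal L_S\ne\emptyset\}$. Both $\mathcal G$ and $\mathcal L$ have at most $2^{nd}$ members. With $c=1000$, let

$$\theta=\frac1{cD^2},\quad\tau=\frac\theta{cD^2n},\quad\lambda=\frac{\tau^2}{cD^3n^2},\quad r=\frac{25D^2\tau}\lambda,\quad s=6Dn,\quad b=10D.$$

Let $\mathcal Z$ be the family of sets within distance $2r$ of a member of $\mathcal G$.

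For each $g$, draw $s/\tau$ independent copies of $E_1(g,R)$. For fixed $h\in\mathcal G$ and $K\in\mathcal L$, the Chernoff bounds show that the following holds with probability at least $1-e^{-s/3}$.

$$\begin{aligned}\rho_1(g,h\triangle K)\le\tau&\ \Rightarrow\ \text{at most }2s\text{ copies meet }h\triangle K;\\ \rho_1(g,h\triangle K)\ge4\tau&\ \Rightarrow\ \text{more than }2s\text{ copies meet }h\triangle K.\end{aligned}\tag{6}$$

As $2^{2nd}e^{-s/3}<1$, we may fix a tuple $T_g$ of copies satisfying (6) for all $h$ and $K$.

The learner performs two kinds of *task*. Each has a *base* $h$, a *tolerance* $\vartheta$, and a class of *suspects* in $\mathcal L$.

- A *check task* is a pair $(g,i)$ with $g\in\mathcal Z$ and $1\le i<r$. Here $h=g$ and $\vartheta=\theta$. The suspects are the $K$ with $\rho_0(h,h\triangle K)>\theta$.
- A *jump task* is a pair $(T,S)$, where $T$ is some $T_g$ and $0\le\dim\mathcal L_S\le d-|S|$. Here $h=h_S$ and $\vartheta=\tau$. The suspects are the $K$ for which $\rho_0(h,h\triangle K)>\tau$, or for which more than $2s$ entries of $T$ meet $h\triangle K$.

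Given a task and a set $Z$, a suspect *remains* iff it agrees with $h$ on $Z$. A point $x$ is *useful* iff at least a fraction $\vartheta/(4D^2)$ of the remaining suspects differ from $h$ at $x$.

A *state* is a task together with a set $Z$, built from $\emptyset$ by successively adding useful points, for which some suspect remains. Since $|\mathcal L|\le2^{nd}$, each state satisfies

$$|Z|\le4D^3n/\vartheta.\tag{7}$$

**Claim 11.1.** Each state has at least $\vartheta/(2\lambda)$ useful points.

*Proof of Claim.* By the definition of suspects and (6), there are $g$ and $j\le1$ such that at least half of the remaining suspects satisfy $\rho_j(g,h\triangle K)>\vartheta$. Let $\alpha_x$ be the fraction of these that differ from $h$ at $x$. Let $w_x=\Pr[x\in E_j(g,R)]$.

Then $w_x\le\lambda$, $\sum_xw_x\le D^2$, and $\sum_xw_x\alpha_x>\vartheta$. Points with $\alpha_x<\vartheta/(2D^2)$ contribute at most $\vartheta/2$ to the last sum. Every other point is useful, and contributes at most $\lambda$. □ (**Claim 11.1**)

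We give states distinct codes, each differing from its base only at useful points. The choices are greedy.

First consider jump states. By (7), there are at most $2^{11D^3n^2/\tau}$ of them. Each has at least $500D^3n^2/\tau$ useful points. Put an unrealized labelling on $d+1$ of these. Choose the others so that the code lies outside $\mathcal G$, and at distance at least $b+2$ from all earlier codes. This is possible because each earlier code excludes at most $2^{11Dn}$ sets. These codes form a $b$-sparse obstacle system $\mathcal O$, with singleton groups.

Call the sets in $\mathcal Z-\mathcal O$ *plain*; they include $\mathcal G$. The check states, $\mathcal Z$, and $\mathcal O$ each number at most $2^{5rn}$. Each check state has at least $\theta/(2\lambda)=20rn$ useful points. So the check states with plain bases can be given distinct codes outside $\mathcal Z\cup\mathcal O$. The rule is given in Figure 3.

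---

$\mathrm{Run}(\text{task},Z)$: If a suspect remains, output the code of this state. Otherwise, the task *closes*; output its base.

$\mathrm{Arrive}(g,i)$: If $i=r$ or $g\notin\mathcal Z$, call $\mathrm{Run}((T_g,\emptyset),\emptyset)$. Otherwise, call $\mathrm{Run}((g,i),\emptyset)$.

When the hypothesis $f$ makes a mistake on $(x,\ell)$, act as follows.

- COND. (a) [$f$ is plain]. Call $\mathrm{Arrive}(\mathrm{step}(f,x),1)$.
- COND. (b) [$f$ codes $(\text{task},Z)$ with base $h$, and $x\in f\triangle h$]. Call $\mathrm{Run}(\text{task},Z\cup\{x\})$.
- COND. (c) [$f$ codes $((g,i),Z)$, and $x\notin f\triangle g$]. Call $\mathrm{Arrive}(\mathrm{step}(g,x),i+1)$.
- COND. (d) [$f$ codes $((T,S),Z)$, and $x\notin f\triangle h_S$]. Let $S'=S\cup\{(x,\ell)\}$, and reset $S'$ to $\emptyset$ if $\mathcal L_{S'}=\emptyset$. Call $\mathrm{Run}((T,S'),\emptyset)$.
- COND. (e) [otherwise]. Output $h_\emptyset$.

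*Figure 3: The rule in the proof of Theorem 11.*

---

Fix a target $L$ and any initial hypothesis. In cond. (b), the base agrees with $L$ at $x$. In conds. (c) and (d), it does not. Consequently, if a task that was started during the run closes, then $L$ is not one of its suspects.

By (7), a check task lasts $O(D^5n)$ mistakes, and a jump task lasts $O(D^7n^2)$. By (1), at most $2D$ jump tasks occur in a row without one closing, since $S$ agrees with $L$ after a reset. The counter $i$ similarly limits consecutive unclosed check tasks to $r$. So some task started during the run closes within $O(rD^5n+D^8n^2)=O(D^{14}n^4)$ mistakes. Discard the run before that moment.

The remainder consists of *rounds*. A round is a walk, traced by plain hypotheses and the bases of check tasks, followed by a *jump*. The jump is a sequence of jump tasks of which the last closes. The final round may be unfinished. We record three facts.

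1. Each set $g$ on a walk is at most $r$ steps after the base of a closed task. By Lemma 7(d), $v(g)\le\theta+2r\lambda\le2\theta$.
2. If a walk ends at $g$ and the jump ends at $h'$, then $h'\in\mathcal G$ and $v(h')\le\tau$. By (6), $\rho_1(g,h'\triangle L)<4\tau$.
3. Each completed walk but the first has at least $r$ steps. Indeed, it starts in $\mathcal G$, and either its counter reaches $r$ or it leaves $\mathcal Z$.

Cut each walk into segments. End a segment as soon as its distance from its own start reaches $1/(10D\lambda)$, and call it *full*. One last segment, possibly empty, is not full.

Let a segment lead from $h$ to $g$, and let $P=g\triangle h$ and $\xi=\lambda|P|\le1/(8D)$. Then

$$\Pr[R\cap P\ne\emptyset]\ge\xi-\frac{\xi^2}2,\qquad\Pr[|R\cap P|>1]\le\frac{\xi^2}2,\qquad\lambda|P\cap(g\triangle L)|\le\lambda+\frac\xi{10D},$$

the last by Lemma 6. Treat a last segment together with its completed jump by Lemma 7(b), with $j=1$, and fact 2. Treat every other segment by Lemma 7(a). In either case, $\Psi$ increases by at least

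$$\xi/2-D\big(v(h)+\lambda+4\tau\big).\tag{8}$$

By fact 1, the subtracted term is at most $3D\theta$. Let $\Xi$ be the sum of $\xi$ over a round.

CASE [the round has a full segment]. It has at most $20D\Xi$ segments. The subtracted terms total at most $60D^2\theta\Xi\le\Xi/4$. Also, $\Xi\ge1/(10D)\ge24D\tau$.

CASE [it has no full segment, and is neither the first nor the final round]. By fact 2, the subtracted term is at most $6D\tau$. By fact 3 and Lemma 6, $\Xi\ge\lambda(r/D-1)\ge24D\tau$. So that term is again at most $\Xi/4$.

Thus each round raises $\Psi$ by at least $\Xi/4$, except that the first and the final round may each fall short by at most 1. Since $0\le\Psi\le D$, the sum of $\Xi$ over all rounds is $O(D)$.

It follows that there are $O(1/\tau)$ rounds. By Lemma 6, the walks have $O(D^2/\lambda)=O(D^{13}n^4)$ steps in all. Each step starts at most one check task, so the walks account for $O(D^{18}n^5)$ mistakes. The jumps account for $O(D^8n^2/\tau)=O(D^{12}n^3)$. □ (**Theorem 11**)

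In particular, any class of $2^{\mathrm{poly}(n)}$ subsets of $\{0,1\}^n$ has an injective learner making $\mathrm{poly}(n)$ mistakes. Examples are the classes defined by formulas, automata, or circuits of polynomial size.

**Remark 12.** A rule that learns from anywhere with $m$ mistakes tolerates noise and changing targets. Suppose that a sequence consists of $k$ stretches, each labelled by a member of $\mathcal L$, apart from $e$ mislabelled examples in all. Applying the bound between consecutive disturbances gives at most $(k+e)m+e$ mistakes.

## 5. Class Injective Learning and Learning by Enumeration Operator

Theorem 13 shows that neither stricter model admits an analogue of Theorem 11. Each can be exponentially worse than the other. In part (a), the cost is due to the ban on coding, since hypotheses from the class suffice when coding is allowed.

**Theorem 13.**

(a) For each $s\ge2$, there is a class $\mathcal L$ over at most $s^4$ points with $\mathrm{mb}_{\mathbf{ClassInjIt}}(\mathcal L)\ge s$ and $\mathrm{mb}_{\mathbf{EOIt}}(\mathcal L)\le2$. It has an **It**-learner that conjectures only members of $\mathcal L$ and makes at most two mistakes.

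(b) For each $t\ge1$ and $k=2^t-1$, there is a class $\mathcal L$ over $k^2$ points with $\mathrm{mb}_{\mathbf{EOIt}}(\mathcal L)\ge k$ and $\mathrm{mb}_{\mathbf{ClassInjIt}}(\mathcal L)\le t$.

**Proof.** (a) The points are the vertices and edges of the complete graph on $k=s^2$ vertices. Let $L_u$ consist of $u$ and its incident edges. Let $\mathcal L$ consist of $\emptyset$ and all $L_u$.

The **It**-learner starts from $\emptyset$. A positive vertex identifies the target. After a positive edge $\{u,v\}$, it tries $L_u$ and then $L_v$. The **EOIt**-learner also starts from $\emptyset$. On a positive example $x$, it replaces $g$ by the intersection of the members containing $g\cup\{x\}$, or by $U$ if there are none.

Suppose that a class injective learner $M$ makes at most $m<s$ mistakes. Present $(w,0)$ whenever its hypothesis is $L_w$. These examples agree with $\emptyset$, so it reaches $\emptyset$ after at most $m$ vertices have been used.

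Let $e=\{u,v\}$ avoid those vertices. Continue as before, and present $(e,1)$ whenever the hypothesis is $\emptyset$. Every example is a mistake, and the examples agree with $L_u$ until $L_u$ is conjectured. So $L_u$, and likewise $L_v$, is among the next $m$ hypotheses. Both occur before any return to $\emptyset$, after which the sequence repeats.

Until that return, the sequence is determined by $M(\emptyset,e,1)$, which has at most $k$ possible values. Hence $\binom{k-m}2\le k\binom m2$. This is false for $k=s^2$ and $m<s$.

(b) Let $U=\{1,\dots,k\}^2$ and $L_{i,j}=\{i\}\times\{1,\dots,j\}$. Let $\mathcal L$ consist of $\emptyset$ and all $L_{i,j}$. A class injective learner starts from $\emptyset$, learns $i$ from its first mistake, and descends a complete binary search tree for $j$. It makes at most $t$ mistakes.

Suppose that a monotone learner $M$ makes fewer than $k$ mistakes. For $L\in\mathcal L$, take a sequence agreeing with $L$ on which it makes as many mistakes as possible. After that sequence, and after any extension agreeing with $L$, its hypothesis must be $L$. So examples agreeing with $L$ fix $L$. By monotonicity, they map subsets of $L$ to subsets of $L$; compare [JMZ13, Lemma 19].

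Present negative counterexamples until the hypothesis is $\emptyset$. Some row $i$ remains unused. Now present $(i,1),\dots,(i,k)$ as positive examples. After $j$ of them, the hypothesis is contained in $L_{i,j}$. So all $k$ are mistakes, a contradiction. □ (**Theorem 13**)

We now return to the original, effective setting of [JMZ13]. A *text* for $L\subseteq\mathbb N$ is an infinite sequence over $L\cup\{\#\}$ containing every element of $L$. A learner consists of a partial computable update $M(j,x)$, an initial index, and a uniformly computably enumerable (ce) numbering $(X_j)_{j\in\mathbb N}$. It *identifies* $L$ iff its indices converge to an index for $L$ on every text for $L$.

A class is in **InjIt** iff it is identified using a 1-1 numbering. It is in **FrIt** iff that numbering can be taken to list all ce sets, that is, to be a *Friedberg numbering* [Fri58]. It is in **ClassInjIt** iff that numbering can be taken to list exactly the class.

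Problem 13 of [JMZ13] asks whether each class in **InjIt**, or at least each class in **FrIt**, has a superclass in **ClassInjIt**. Both answers are negative. The construction combines the idea of [JMZ13, Theorem 22] with computable inseparability.

**Theorem 14.** There is a class $\mathcal L\in\mathbf{FrIt}$ with no superclass in **ClassInjIt**.

**Proof.** Let $V_0,V_1$ be disjoint ce sets that no computable set separates. Let $a_i=5i$, $b_i=5i+1$, $x_i=5i+2$, and $z_i=5i+3$. Let

$$A=\{a_i\mid i\in\mathbb N\},\qquad B=\{b_i\mid i\in\mathbb N\},\qquad F_e=\{a_i,b_i\mid i<e\}\cup\{x_e\}.$$

The class $\mathcal L$ consists of the following.

- $A$, $B$, and $F_e\cup\{z_e\}$ for every $e$.
- $F_e$, for $e\in V_0$.
- $F_e\cup\{a_e\}$ and $F_e\cup\{b_e\}$, for $e\in V_1$.

**Claim 14.1.** No superclass of $\mathcal L$ is in **ClassInjIt**.

*Proof of Claim.* Suppose otherwise. Each $X_j$ is then identified, and has only the index $j$. Considering a text with infinitely many pauses gives $M(j,\#)=j$ for every $j$.

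Take locking sequences $\sigma_A$ and $\sigma_B$ for $A$ and $B$ [BB75]. Thus, after $\sigma_A$, further elements of $A$ leave the index unchanged, and similarly for $B$. For all large $e$, both sequences draw their elements from $F_e$.

Let $j_e$ and $j'_e$ be the indices reached on $\sigma_A$ and $\sigma_B$, respectively, followed by a listing of $F_e$. Both are defined, because $F_e\cup\{z_e\}$ is identified. So both are computable from $e$.

If $e\in V_0$, appending $\#^\infty$ gives two texts for $F_e$. Hence $j_e=j'_e$.

If $e\in V_1$, insert $a_e$ after $\sigma_A$, and $b_e$ after $\sigma_B$. The indices reached are unchanged. Appending $\#^\infty$ now gives texts for two different members of $\mathcal L$. Hence $j_e\ne j'_e$.

This separates $V_0$ from $V_1$ computably, a contradiction. □ (**Claim 14.1**)

Let $\mathcal Y$ consist of $\emptyset$, $A$, $B$, $A\cup B$, the singletons $\{5i+4\}$, and all sets $F_e$ and $F_e\cup\{y\}$ with $y\in\{a_e,b_e,z_e\}$. This description gives a 1-1 effective numbering of $\mathcal Y$.

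**Claim 14.2.** $\mathcal L$ is identified using this numbering.

*Proof of Claim.* Use the singletons as names for triples $(H,C,t)$, where $H\in\{A,B\}$, $C$ is a finite set, and $t\in\mathbb N$. The learner starts from $\emptyset$ and acts as follows, breaking ties in any fixed way.

- At $\emptyset$, it waits for a number $y$. It moves to $A$ or $B$ if $y$ lies in that set, and to $(A,\{y\},0)$ otherwise.
- At $H\in\{A,B\}$, it waits for a number $y\notin H$, and moves to $(H,\{y\},0)$.
- At $(H,C,t)$, it adds its input to $C$, unless that input is $\#$, and takes the first applicable action below.
  - If some $z_e\in C$, move to $F_e\cup\{z_e\}$.
  - If some $x_e\in C$ and $e$ enters $V_0$ within $t$ steps, move to $F_e$.
  - If some $x_e\in C$ and $e$ enters $V_1$ within $t$ steps, move to $F_e\cup\{y\}$. Here $y$ is whichever of $a_e,b_e$ lies in $C$, or, if neither does, whichever lies in $H$.
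  - Otherwise, move to $(H,C,t+1)$.
- At $F_e$ or $F_e\cup\{y\}$, it moves to $F_e\cup\{y'\}$ on input $y'\in\{a_e,b_e,z_e\}$, and otherwise stays.

Clearly, $A$ and $B$ are identified. On a text for a finite member of $\mathcal L$, the learner reaches a triple and eventually leaves the triples. If the target is $F_e$, it is then correct.

Suppose that the target is $F_e\cup\{y\}$. When the learner leaves the triples, either $y\in C$, or $y$ was discarded earlier and lies in $H$, or $y$ is yet to appear. In the first two cases it is correct at once. In the third, it is correct after $y$ appears. □ (**Claim 14.2**)

It remains to extend the numbering, which we do in the manner of [JMZ13, Theorem 6]. The family $\mathcal Y$ is closed in Cantor space, as its only limit points are $\emptyset$ and $A\cup B$. The prefixes of its characteristic functions form a decidable set. Indeed, members with parameter at least $m$ agree below $m$ with $\emptyset$ or with $A\cup B$.

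Each set outside $\mathcal Y$ therefore has a unique shortest prefix $\alpha$ that extends to no member of $\mathcal Y$, and these minimal strings can be listed. For each such $\alpha$, and each $W$ in a fixed Friedberg numbering, list $\{x\mid\alpha(x)=1\}\cup(W+|\alpha|)$. This lists each ce set outside $\mathcal Y$ exactly once. Interleaving it with the numbering of $\mathcal Y$ gives a Friedberg numbering in which $\mathcal L$ is identified. □ (**Theorem 14**)

## 6. Conclusion

Whether coding tricks are necessary depends on the criterion of success. They enlarge the collection of classes that are iteratively identifiable from text [JMZ13]. They do not enlarge the collection learnable with boundedly many mistakes (Theorem 4), nor, over $\{0,1\}^n$, with polynomially many (Theorem 11). For these purposes, the current predictor is enough memory. The learner does need the freedom to leave the target class and to update non-monotonically (Theorem 13).

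Two questions remain. The first concerns the size of the bound. Our domain-independent bound is enormous, while our only lower bound exceeds the dimension by one. Is $\mathrm{mb}_{\mathbf{InjIt}}$ polynomial, or even linear, in the dimension alone?

The second concerns effectiveness over infinite domains. Finite dimension does not by itself guarantee a computable mistake-bounded learner [HB23]. When one exists, is there also a computable one with a 1-1 hypothesis space?
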